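\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Globally Optimal Policy Gradient for Distortion Risk Measures:\\ Tight Quasi-Polynomial Bounds in Convex Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a distortion risk measure (DRM) of the total cost in episodic control with independent observed noise and an unknown convex cost. For every concave Lipschitz distortion, a likelihood ratio policy gradient algorithm with fixed features competes with all nonlinear, history-dependent policies of bounded mean square. For costs with at most linear or quadratic scaling, it is within a factor $1+\epsilon$ of optimal after $d^{O(\epsilon^{-1}\log(G\kappa/\epsilon))}$ episodes. Here $d$ is the size of the problem, $G$ is the slope of the distortion, and $\kappa$ is a condition number. The horizon and the state dimension enter the exponent only through $\log\kappa$. We prove that no learning algorithm improves this exponent by more than a constant factor, and that every non-concave distortion requires exponentially many episodes. For quadratic costs $\kappa$ leaves the exponent, which gives a polynomial-time approximation scheme for linear-quadratic control under conditional value-at-risk.
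\end{abstract}

\section{Introduction}\label{sec:intro}

Risk-sensitive reinforcement learning (RL) judges a policy by the distribution of its total cost. Distortion risk measures (DRMs) do so by reweighting tail probabilities through a function $g$. They include the mean and the conditional value-at-risk (CVaR). A DRM of a cost is coherent exactly when $g$ is concave.

Vijayan and Prashanth \cite{vp} derived a policy gradient theorem for DRMs and showed that a likelihood ratio (LR) algorithm reaches an approximate stationary point. Their goal was an optimal policy, and they proposed feature-based representations as the next step. Two obstacles lie in between. A stationary point can be poor within its policy class. The class itself can also be poor, because a DRM-optimal policy depends on the history and has no known simple form, even for a linear system with Gaussian noise and quadratic cost.

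In this paper, we remove both obstacles for convex control. The randomness consists of $d$ independent noise items that are revealed over time, and the total cost is an unknown convex function of the noise and the actions. Linear systems with convex costs belong to this class, as do many inventory and queueing networks. Even when the model is known, dynamic programming for this class is exponential in the state dimension, and scenario trees are exponential in the horizon.

We show that it is enough to use policies that are sums of terms, each depending on at most
\[
D=O\bigl(\epsilon^{-1}\log(G\kappa/\epsilon)\bigr)
\]
noise items. An LR policy gradient algorithm over these policies is globally $(1+\epsilon)$-optimal after $d^{O(D)}$ episodes, when the other size parameters are polynomial in $d$. This form of the result uses a scaling condition on the cost. Without that condition, the algorithm matches the best policy that faces slightly larger noise.

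We also prove a matching lower bound. For CVaR with tail probability $\alpha$, the minimax number of episodes is
\[
d^{\,\Theta\left(\epsilon^{-1}\log\frac{\kappa}{\alpha\epsilon}\right)} .
\]
Thus the risk level enters the exponent, and does so logarithmically. Finally, coherence is necessary: for every non-concave $g$, exponentially many episodes are needed at a fixed accuracy.

The upper bound rests on one observation. Take any policy, feed it a copy of the noise in which a small random fraction of the items has been redrawn, and average its actions. The averaged policy is still nonanticipative. By Jensen's inequality, it is no worse for any coherent DRM, apart from a slight shrinkage of the noise. Its interactions of order $k$, however, are damped exponentially in $k$, so the high orders can be dropped.

\medskip
\noindent\textit{Related work.}
Policy gradient methods for coherent risk and for DRMs are studied in \cite{tamar,vp}, and \cite{pachal} reaches second-order stationary points. Global results for static risk measures usually add the accumulated cost to the state \cite{bg,bastani,chen,chavez}. Global results for policy gradient include \cite{aklm,br,fazel} for the mean, and \cite{barakat} for concave functions of the occupancy measure. Policies that are linear in features of the noise are called decision rules in stochastic programming \cite{kwg,bk}, and disturbance-action policies in online control \cite{abhks}. It is well known that they lead to convex problems. The complexity of scenario trees and of stochastic dual dynamic programming is analyzed in \cite{sn} and \cite{lan}, respectively. Nested gradient simulation is used in \cite{zj,ccgz} to avoid an exponential dependence on the horizon.

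Our results differ from these works as follows.\\
(i) The guarantees in \cite{vp,pachal} are local and need a smooth $g$. Ours are global and cover CVaR. In exchange, we need a convex cost, so general finite Markov decision processes (MDPs) are not covered.\\
(ii) The bounds in \cite{bastani,chen,aklm,br,barakat} need a small state space, or assume that a given class is rich enough through realizability, completeness or closure conditions. We prove that an explicit class is rich enough.\\
(iii) The benchmark in \cite{abhks} is the best linear controller, and \cite{kwg,bk} bound the loss of a decision rule numerically on each instance. We give an a priori bound against nonlinear policies.\\
(iv) The methods in \cite{zj,ccgz} allow dependent noise. They call a conditional simulator whenever a decision is due, and their cost is exponential in the number of gradient steps, which for Lipschitz costs is polynomial in $\kappa/\epsilon$. We learn an explicit policy from ordinary episodes, with an exponent logarithmic in $\kappa$. To our knowledge, no earlier scheme for this class is quasi-polynomial in the horizon, the dimension and $\kappa$ together, even for the mean.\\
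(v) For linear-quadratic control under CVaR, \cite{cl} develops a scalable upper bound on the optimal value. We obtain a policy within any fixed factor $1+\epsilon$ of optimal.

Several tools are borrowed. The resampling operator and its low-degree truncation come from the analysis of functions on product spaces \cite{od,bow}. Bounds by conditional expectation are classical in stochastic programming \cite{birge}. Our gradient estimator is that of \cite{vp}, with a difference quotient in place of $g'$. The view of a batch estimator as an exact gradient of a surrogate objective appears in \cite{levy,wk}. The proof of Theorem~\ref{th:nonconcave} hides a direction in a spherical cap, in the manner of \cite{ny}.

Section~\ref{sec:pblm} sets up the problem. Section~\ref{sec:alg} gives the policy class and the algorithm, and Section~\ref{sec:main} states the bounds. Sections~\ref{sec:proofs} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:concl} concludes.

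\section{Problem formulation}\label{sec:pblm}

We write $|\cdot|$ for the Euclidean norm and $\|X\|_k=(\E|X|^k)^{1/k}$. Logarithms are natural.

\subsection{Distortion risk measure (DRM)}

A distortion function $g:[0,1]\to[0,1]$ is non-decreasing, with $g(0)=0$ and $g(1)=1$. Throughout, $g$ is $G$-Lipschitz, so $G\ge1$. The DRM of an integrable cost $X\ge0$ is
\[
\rho_g(X)=\int_0^\infty g\bigl(\p(X>x)\bigr)\,dx .
\]
CVaR with tail probability $\alpha$ corresponds to $g(s)=\min\{s/\alpha,1\}$, with $G=1/\alpha$. We minimize $\rho_g$ of a cost. In the convention of \cite{vp}, this is maximizing the DRM of the reward $-X$ under the distortion $1-g(1-s)$.

Every DRM is monotone and positively homogeneous, and it commutes with the addition of constants. Since $\p(X'>x)-\p(X>x)\le\p(X\le x<X')$, we also have
\begin{equation}\label{eq:lip}
\rho_g(X')-\rho_g(X)\le G\,\E(X'-X)^+ .
\end{equation}
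Our upper bounds are for coherent DRMs.

\medskip\noindent\textbf{(A1)} The function $g$ is concave.

\begin{lemma}\label{lm:drm}
Assume (A1). Let $X,Y\ge0$ and $p\in\{1,2\}$. Then, whenever the terms are finite:
\begin{enumerate}
\item[(a)] $\rho_g$ is subadditive, and $\E X\le\rho_g(X)\le G\,\E X$;
\item[(b)] $\rho_g(\E[X\mid\mathcal F])\le\rho_g(X)$ for every $\sigma$-field $\mathcal F$;
\item[(c)] $\rho_g((X+Y)^p)^{1/p}\le\rho_g(X^p)^{1/p}+G^{1/p}\|Y\|_2$.
\end{enumerate}
\end{lemma}

\subsection{DRM-sensitive control}

An episode is driven by independent random vectors $W=(W_1,\dots,W_d)$, called noise items. We center them, so that $\E W_i=0$. There may also be a hidden variable $V$, independent of $W$.

The vector $a\in\R^n$ lists all scalar decisions of the episode. Decision $j$ is made after seeing the items in a given set $I_j\subseteq\{1,\dots,d\}$. A \emph{policy} is a measurable map $\pi(W,\omega)\in\R^n$, where $\omega$ is an independent random seed, such that $\pi_j$ depends only on $W_{I_j}$ and $\omega$. The total cost is $C(W,a,V)\ge0$, and the objective is
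\[
J(\pi)=\rho_g\bigl(C(W,\pi,V)\bigr).
\]
Consider an MDP $s_{t+1}=f_t(s_t,a_t,w_t)$ whose noise is observed, and let $I_j$ be the noise that precedes decision $j$. Unrolling the dynamics shows that every randomized history-dependent policy is a policy in our sense. The sets $I_j$ need not be nested, so different controllers may also see different items.

We make the following assumptions, with constants $L,R>0$ and $p\in\{1,2\}$.

\medskip\noindent\textbf{(A2)} For every $v$, the function $C(\cdot,\cdot,v)$ is jointly convex on the whole space, and $C(\cdot,\cdot,v)^{1/p}$ is $L$-Lipschitz.

\smallskip\noindent\textbf{(A3)} $\|W\|_4\le R$, and $C(0,0,v)\le(LR)^p$ for every $v$.

\medskip
Let $\Pi_R$ be the set of policies with $\|\pi\|_2\le R$, and let $J^*=\inf_{\pi\in\Pi_R}J(\pi)$. This is the optimum over all policies as soon as $R$ bounds the norm of an optimal one. A \emph{condition number} is any $\kappa\ge1$ with
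\[
LR\le\kappa\,(J^*)^{1/p}.
\]
For $\lambda\ge1$, define
\[
J_\lambda(\pi)=\rho_g\bigl(C(\lambda W,\lambda\pi,V)\bigr).
\]
Then $\inf_{\Pi_R}J_\lambda$ is the optimal value over $\Pi_{\lambda R}$ when the fluctuations of the noise are enlarged by the factor $\lambda$. Our general bound compares with this value. The next assumption is used only to convert it into a relative error.

\medskip\noindent\textbf{(A4)} $C(\lambda w,\lambda a,v)\le\lambda^pC(w,a,v)$ for all $\lambda\ge1$ and all $w,a,v$.

\medskip
Here are two examples, both started from $s_0=0$.

\emph{Linear systems.} Let $s_{t+1}=A_ts_t+B_ta_t+w_t$. Nonnegative convex Lipschitz stage costs satisfy (A2) with $p=1$, and they satisfy (A4) if they are positively homogeneous. Positive semidefinite quadratic costs satisfy both with $p=2$. For a stable system with horizon $T$ and $p=1$, the natural scales are $L,R=O(\sqrt T)$ and $J^*=\Theta(T)$, in which case $\kappa$ does not grow with $T$.

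\emph{Networks of backlogs.} Let $s_{t+1}=(Ps_t+\bar w_t+w_t-Ba_t)^+$, with cost $\sum_t(\ip{h}{s_{t+1}}+|a_t|)$. Assume that $P$, $h$ and the mean demands $\bar w_t$ are nonnegative. By induction on $t$, the cost is convex and positively homogeneous in the demands and actions, and non-decreasing in the demands. Since $\bar w_t+\lambda w_t\le\lambda(\bar w_t+w_t)$, both (A2) and (A4) hold with $p=1$.

\begin{definition}
A \emph{learning algorithm} runs a fixed number of independent episodes. In each episode it chooses the decisions, and it observes the noise items and the total cost. It then outputs a policy $\hat\pi$, which has no further access to $C$. The algorithm is \emph{$(1+\epsilon)$-optimal} on an instance if $\E J(\hat\pi)\le(1+\epsilon)J^*$, where the expectation is over the training run.
\end{definition}

\section{DRM policy gradient algorithm}\label{sec:alg}

\subsection{Feature-based policies}

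For each $i$, fix a finite-valued signal $Z_i$, which is a function of $W_i$. We require each value of $Z_i$ to have probability at least $1/q$, and we set
\[
\Delta=\bigl\|W-\E[W\mid Z]\bigr\|_2 .
\]
For finite-valued noise, $Z_i=W_i$ gives $\Delta=0$. The next lemma, proved in Appendix~\ref{app}, handles continuous noise.

\begin{lemma}\label{lm:quant}
Suppose that each $W_i$ is scalar and atomless, with $\|W_i\|_4\le\chi\|W_i\|_2$. Let $Z_i$ indicate which of $q$ intervals of equal probability contains $W_i$. Then $\Delta\le\chi\|W\|_2\,q^{-1/4}$.
\end{lemma}

Fix an integer $D\ge0$, called the \emph{order}. We use the deterministic policies
\begin{equation}\label{eq:class}
\mu_\theta(Z)_j=\sum_{S\subseteq I_j,\ |S|\le D}\theta_{j,S,Z_S},\qquad j=1,\dots,n .
\end{equation}
There is one parameter for each decision $j$, each set $S$ in the sum, and each value of $Z_S$. Put
\[
K=\bigl((d+1)q\bigr)^{D/2},\qquad \Theta=\{\theta:|\theta|\le2q^{D/2}R\}.
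\]
The sum in \eqref{eq:class} has at most $(d+1)^D$ terms, so there are at most $nK^2$ parameters. We write $\mu_\theta(Z)=\Phi(Z)\theta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Phi}
\|\Phi(Z)\|_{\rm op}\le(d+1)^{D/2}\le K,\qquad |\mu_\theta(Z)|\le2KR\quad\text{for }\theta\in\Theta .
\end{equation}

\begin{theorem}[Low-order policies suffice]\label{th:rep}
Assume (A1)--(A3). For every $\pi\in\Pi_R$ and $\lambda\in(1,2]$, there is a $\theta\in\Theta$, which depends on neither $g$ nor $C$, such that
\begin{equation}\label{eq:rep}
J(\mu_\theta)^{1/p}\le J_\lambda(\pi)^{1/p}+G^{1/p}\bigl(\lambda^{-D}LR+L\Delta\bigr).
\end{equation}
Suppose that the cost is \emph{quadratic}, i.e., $C(w,a,v)=|Aw+Ba|^2$ for some matrices $A,B$, with $p=2$. If $D\ge1$, then $\lambda^{-D}LR$ can be replaced by $\lambda^{-D}J(\pi)^{1/2}$.
\end{theorem}

\subsection{DRM policy gradient}

In the rest of this section we divide the noise and the actions by $R$, and the cost by $(LR)^p$. Thus $L=R=1$.

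During training we use the Gaussian policy $a=\mu_\theta(Z)+\sigma\xi$, where $\xi\sim\mathcal N(0,\mathrm{Id}_n)$ and $0<\sigma\le n^{-1/2}$. Let $J^\sigma(\theta)$ be its DRM. We run $m$ independent episodes, with signals $Z^i$, perturbations $\xi^i$ and costs $C_i$. The score of episode $i$ is
\[
\nabla l_i=\sigma^{-1}\Phi(Z^i)^\top\xi^i .
\]
Let $k(x)=\#\{i:C_i>x\}$. The empirical DRM and its expectation are
\[
\hat\rho=\int_0^\infty g\bigl(k(x)/m\bigr)\,dx,\qquad J^\sigma_m(\theta)=\E\hat\rho .
\]
Our gradient estimate is
\begin{equation}\label{eq:est}
\widehat\nabla(\theta)=\sum_{i=1}^m u_i\nabla l_i,\qquad
u_i=\int_0^{C_i}\Bigl[g\Bigl(\frac{k(x)}m\Bigr)-g\Bigl(\frac{k(x)-1}m\Bigr)\Bigr]dx .
\end{equation}
As in \cite{vp}, it can be computed from order statistics. If $C_{(1)}\ge\dots\ge C_{(m)}\ge C_{(m+1)}=0$, then
\[
u_{(i)}=\sum_{k=i}^m\bigl(C_{(k)}-C_{(k+1)}\bigr)\Bigl[g\Bigl(\frac km\Bigr)-g\Bigl(\frac{k-1}m\Bigr)\Bigr].
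\]

\begin{theorem}[DRM policy gradient]\label{th:pg}
Assume (A1)--(A3). Then $J^\sigma_m$ is convex and differentiable, and $\E\widehat\nabla(\theta)=\nabla J^\sigma_m(\theta)$.
\end{theorem}

The following lemma bounds the effect of exploration, the effect of a finite batch, and the second moment of the estimate.

\begin{lemma}\label{lm:err}
Assume (A1)--(A3). For every $\theta\in\Theta$:
\begin{enumerate}
\item[(a)] $J(\mu_\theta)^{1/p}\le J^\sigma(\theta)^{1/p}\le J(\mu_\theta)^{1/p}+G\sigma\sqrt n$;
\item[(b)] $0\le J^\sigma(\theta)-J^\sigma_m(\theta)\le72\,GK^2m^{-1/4}$;
\item[(c)] $\|\widehat\nabla(\theta)\|_2\le\Gamma$, where $\Gamma=36\,GK^3\sqrt n/\sigma$.
\end{enumerate}
\end{lemma}

\subsection{DRM optimization}

Given a tolerance $\delta\in(0,1)$, set
\begin{equation}\label{eq:par}
\sigma=\frac{\delta}{2G\sqrt n},\qquad
m=\Bigl\lceil\Bigl(\frac{576\,GK^2}{\delta^2}\Bigr)^4\Bigr\rceil,\qquad
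N=\Bigl\lceil\Bigl(\frac{16K\Gamma}{\delta^2}\Bigr)^2\Bigr\rceil,\qquad
\eta=\frac{2K}{\Gamma\sqrt N}.
\end{equation}
Algorithm~\ref{alg} uses only the signals and the total costs. It does not estimate the dynamics, the cost function or the law of the noise. It spends $O(nK^2+\log m)$ arithmetic operations per episode.

\begin{algorithm}[h]
\caption{Low-order DRM policy gradient}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: distortion $g$, order $D$, and the parameters in \eqref{eq:par};
\STATE \textbf{Initialize}: $\theta_0=0$;
\FOR{$k=0,\dots,N-1$}
\STATE Run $m$ episodes with the actions $\mu_{\theta_k}(Z)+\sigma\xi$;
\STATE Compute $\widehat\nabla(\theta_k)$ from \eqref{eq:est};
\STATE Let $\theta_{k+1}$ be the Euclidean projection of $\theta_k-\eta\widehat\nabla(\theta_k)$ onto $\Theta$;
\ENDFOR
\STATE \textbf{Output}: $\hat\pi=\mu_{\bar\theta}$, where $\bar\theta=\frac1N\sum_{k=0}^{N-1}\theta_k$.
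\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}

We return to the original units. Constants in $O(\cdot)$ are absolute unless stated otherwise, and we have not tried to optimize them.

\begin{theorem}[Global optimality]\label{th:main}
Assume (A1)--(A3). Algorithm~\ref{alg} uses
\[
mN=O\bigl(G^8n^2\delta^{-14}((d+1)q)^{8D}\bigr)
\]
episodes. For every $\pi\in\Pi_R$ and $\lambda\in(1,2]$, its output satisfies
\begin{equation}\label{eq:main}
\bigl(\E J(\hat\pi)\bigr)^{1/p}\le J_\lambda(\pi)^{1/p}+G^{1/p}\bigl(\lambda^{-D}LR+L\Delta\bigr)+\delta LR .
\end{equation}
For a quadratic cost and $D\ge1$, the term $\lambda^{-D}LR$ can be replaced by $\lambda^{-D}J(\pi)^{1/2}$.
\end{theorem}

Under (A4), a particular choice of $D$ and $\delta$ gives a relative error.

\begin{corollary}\label{cor:rel}
Assume (A1)--(A4). Let $\kappa$ be a condition number, let $\epsilon\in(0,1]$, and suppose that $\Delta\le\epsilon R/(12G\kappa)$. Set
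\[
D=\Bigl\lceil\frac{13}{\epsilon}\log\frac{12G\kappa}{\epsilon}\Bigr\rceil,\qquad\delta=\frac{\epsilon}{12\kappa}.
\]
Then Algorithm~\ref{alg} is $(1+\epsilon)$-optimal and uses $n^2(dq+2)^{O(D)}$ episodes.

For a quadratic cost, $D=\lceil13\epsilon^{-1}\log(12G/\epsilon)\rceil$ suffices, with $n^2\kappa^{14}(dq+2)^{O(D)}$ episodes.
\end{corollary}

For independent scalar Gaussian items, Lemma~\ref{lm:quant} meets the condition on $\Delta$ with $q=O((G\kappa/\epsilon)^4)$. Correlated Gaussian noise can be written as a causal linear function of such items. Hence, for fixed $\epsilon$ and fixed concave $g$, linear-quadratic-Gaussian control is solved within a factor $1+\epsilon$ in time polynomial in the dimensions, the horizon and $\kappa$. This includes CVaR.

We next show that the exponent in the first part of Corollary~\ref{cor:rel} has the right order.

\begin{theorem}[Lower bound]\label{th:lower}
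Assume (A1), and let $\alpha\in(0,\frac12]$ satisfy $g(\alpha)\ge\frac12$. Let $0<\epsilon\le1/100$, $\kappa\ge6$ and $d\ge(\kappa/(\alpha\epsilon))^4$. There is a finite family of instances satisfying (A2)--(A4) with $p=1$, condition number $\kappa$, $d+1$ two-valued noise items, $q=1/\alpha$, $\Delta=0$ and $n=O(d^{3/2})$, with the following property. Any learning algorithm that is $(1+\epsilon)$-optimal on every instance in the family uses at least
\[
d^{\,\frac1{200\epsilon}\log\frac{\kappa}{\alpha\epsilon}}
\]
episodes. This remains true if the algorithm may choose the noise in its episodes and is also given a subgradient of the cost.
\end{theorem}

Every concave $g$ admits $\alpha=\frac12$. So, for each fixed concave $g$, the optimal exponent is of order $\epsilon^{-1}\log(\kappa/\epsilon)$. For CVaR, the two bounds also agree in their dependence on the risk level.

\begin{corollary}\label{cor:cvar}
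Let $\rho_g$ be CVaR with tail probability $\alpha\le\frac12$. Let $\epsilon,\kappa,d$ be as in Theorem~\ref{th:lower}, with $d$ larger than an absolute constant. Consider the instances satisfying (A2)--(A4) with condition number $\kappa$, at most $d+1$ noise items, $\Delta=0$ and $q,n\le d^2$. The least number of episodes that suffices for $(1+\epsilon)$-optimality on all of them is
\[
d^{\,\Theta\left(\epsilon^{-1}\log\frac{\kappa}{\alpha\epsilon}\right)} .
\]
\end{corollary}

Finally, (A1) cannot be weakened.

\begin{theorem}[Coherence is necessary]\label{th:nonconcave}
Suppose that $g$ is not concave. There are $\epsilon_g,c_g>0$ such that, for all large $n$, the following holds. On some finite family of instances satisfying (A2)--(A4) with $p=1$, $d=0$ and condition number $2\sqrt n$, any learning algorithm that is $(1+\epsilon_g)$-optimal on every instance uses at least $e^{c_gn}$ episodes.
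\end{theorem}

Thus, when $d$, $q$ and $\kappa$ are polynomial in $n$, a Lipschitz DRM can be learned to every fixed relative accuracy with quasi-polynomially many episodes if and only if it is coherent.

\section{Convergence proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:drm}]
A DRM with a continuous concave distortion is a mixture of CVaRs \cite[Sections 4.4 and 4.6]{fs}. That is, there is a probability measure $\nu$ on $(0,1]$ such that
\[
\rho_g(X)=\int\inf_{b\in\R}\Bigl\{b+\frac1\alpha\E(X-b)^+\Bigr\}\,\nu(d\alpha).
\]
The integrand is subadditive in $X$ and is at least $\E X$. By the conditional Jensen inequality, it does not increase when $X$ is replaced by $\E[X\mid\mathcal F]$. Together with $g(s)\le Gs$, this proves (a) and (b).

For $p=1$, (c) follows from (a). For $p=2$, use $(X+Y)^2\le(1+t)X^2+(1+1/t)Y^2$ and (a) to obtain
\[
\rho_g((X+Y)^2)\le(1+t)\rho_g(X^2)+(1+1/t)\,G\,\E Y^2 .
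\]
Taking the infimum over $t>0$ gives (c).
\end{proof}

We use the Hoeffding, or Efron--Stein, decomposition \cite[Section 8.3]{od}. If $Z_1,\dots,Z_d$ are independent and finite-valued, then every vector-valued function $h(Z)$ can be written as $h=\sum_Sh_S$, where $h_S$ depends only on $Z_S$ and
\begin{equation}\label{eq:es}
\E[h\mid Z_{S'}]=\sum_{S\subseteq S'}h_S\quad\text{for every }S',\qquad \E\ip{h_S}{h_{S'}}=0\quad\text{for }S\ne S'.
\end{equation}
The map $h\mapsto h_S$ is linear and acts coordinatewise. If a coordinate of $h$ depends only on $Z_I$, then that coordinate of $h_S$ vanishes unless $S\subseteq I$.

\begin{proof}[Proof of Theorem~\ref{th:rep}]
\emph{Step 1: resampling.} Let $W'$ be an independent copy of $W$. Let $S'$ be an independent random set that contains each index independently with probability $1/\lambda$. Put $\widetilde W_i=W_i$ for $i\in S'$, and $\widetilde W_i=W'_i$ otherwise. Then $(\widetilde W,\omega,V)$ has the same law as $(W,\omega,V)$. Define
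\[
\overline W=\E[W\mid Z],\qquad f(Z)=\E[\lambda\pi(\widetilde W,\omega)\mid Z].
\]
Since $\E W'_i=0$, we have $\E[\lambda\widetilde W\mid Z]=\overline W$. The variable $V$ is independent of everything else, so joint convexity gives
\[
C(\overline W,f(Z),V)\le\E\bigl[C(\lambda\widetilde W,\lambda\pi(\widetilde W,\omega),V)\bigm|Z,V\bigr].
\]
By monotonicity and Lemma~\ref{lm:drm}(b),
\begin{equation}\label{eq:jensen}
\rho_g\bigl(C(\overline W,f(Z),V)\bigr)\le J_\lambda(\pi).
\end{equation}

\emph{Step 2: truncation.} Let $h(Z)=\E[\pi(W,\omega)\mid Z]$, so that $\sum_S\|h_S\|_2^2=\|h\|_2^2\le R^2$. By independence of the items, the $j$th coordinate of $h$ depends only on $Z_{I_j}$. For the same reason, for each fixed value of $S'$, the conditional expectation of $\pi(\widetilde W,\omega)$ given $Z$ equals $\E[h\mid Z_{S'}]$. We average over $S'$, using \eqref{eq:es} and $\p(S\subseteq S')=\lambda^{-|S|}$, and obtain
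\[
f=\sum_S\lambda^{1-|S|}h_S .
\]
Set $\theta_{j,S,z}=\lambda^{1-|S|}h_S(z)_j$ for $S\subseteq I_j$ with $|S|\le D$. Since $(h_S)_j=0$ for $S\not\subseteq I_j$, we have $\mu_\theta=\sum_{|S|\le D}\lambda^{1-|S|}h_S$. Orthogonality gives
\begin{equation}\label{eq:trunc}
\|f-\mu_\theta\|_2^2=\sum_{|S|>D}\lambda^{2-2|S|}\|h_S\|_2^2\le\lambda^{-2D}R^2 .
\end{equation}
Each value of $Z_S$ has probability at least $q^{-|S|}$. Hence $\sum_z|h_S(z)|^2\le q^{|S|}\|h_S\|_2^2$, and so $|\theta|^2\le\lambda^2q^DR^2$. Thus $\theta\in\Theta$.

\emph{Step 3: comparison.} By (A2),
\[
C(W,\mu_\theta,V)^{1/p}\le C(\overline W,f,V)^{1/p}+L|W-\overline W|+L|f-\mu_\theta| .
\]
Lemma~\ref{lm:drm}(c), \eqref{eq:jensen} and \eqref{eq:trunc} now give \eqref{eq:rep}.

For a quadratic cost, the last term above can be replaced by $|B(f-\mu_\theta)|$. The function $\overline W$ is a sum of functions of single signals. Therefore, for $|S|\ge2$, the $S$-component of $A\overline W+Bh=\E[AW+B\pi\mid Z]$ is $Bh_S$. If $D\ge1$, it follows that
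\[
\|B(f-\mu_\theta)\|_2^2\le\lambda^{-2D}\sum_{|S|\ge2}\|Bh_S\|_2^2\le\lambda^{-2D}\,\E|AW+B\pi|^2\le\lambda^{-2D}J(\pi),
\]
where the last step uses Lemma~\ref{lm:drm}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pg}]
The quantity $\hat\rho$ is the DRM of $(C_1,\dots,C_m)$ on the uniform $m$-point space. By Lemma~\ref{lm:drm}(a), it is a convex non-decreasing function of these costs. For fixed noise, hidden variables and perturbations, each $C_i$ is convex in $\theta$. Hence $J^\sigma_m$ is convex.

Given the noise, the actions of the batch have a Gaussian density whose score is $\sum_i\nabla l_i$. Also, $\hat\rho\le\max_iC_i$ grows at most quadratically in the noise and the actions, and $\Phi$ is bounded. Dominated convergence therefore allows us to differentiate the density under the integral, which gives
\[
\nabla J^\sigma_m(\theta)=\sum_{i=1}^m\E[\hat\rho\,\nabla l_i].
\]
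Let $\hat\rho^{-i}$ be the empirical DRM with $C_i$ replaced by $0$. It is independent of episode $i$, and $\E\nabla l_i=0$, so $\E[\hat\rho^{-i}\nabla l_i]=0$. The replacement lowers $k(x)$ by one exactly when $x<C_i$. Hence $\hat\rho-\hat\rho^{-i}=u_i$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:err}]
Recall that $L=R=1$.

(a) Convexity gives $C(W,\mu_\theta,V)\le\E[C(W,\mu_\theta+\sigma\xi,V)\mid W,V]$. So the first inequality follows from Lemma~\ref{lm:drm}(b). The second follows from (A2) and Lemma~\ref{lm:drm}(c), since $\|\xi\|_2=\sqrt n$ and $G\ge1$.

For (b) and (c) we need two moment bounds. By (A2), (A3) and \eqref{eq:Phi}, the cost of a training episode is at most $Y^2$, where
\[
Y=1+2K+|W|+|\xi|/\sqrt n .
\]
We have $\E|\xi|^4\le3n^2$ and $\E|\xi|^6\le15n^3$, and $\xi$ is independent of $W$. The triangle inequality in $L^4$ gives $\|Y\|_4\le6K$ and $\bigl\|Y|\xi|^{1/2}\bigr\|_4\le6Kn^{1/4}$. Therefore
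\begin{equation}\label{eq:mom}
\|C_i\|_2\le36K^2,\qquad\bigl\|C_i\,|\xi^i|\bigr\|_2\le36K^2\sqrt n .
\end{equation}

(b) Let $s(x)=\p(C_1>x)$, so that $k(x)$ is binomial with parameters $m$ and $s(x)$. Then
\[
J^\sigma(\theta)-J^\sigma_m(\theta)=\int_0^\infty\bigl[g(s(x))-\E g(k(x)/m)\bigr]dx .
\]
The integrand is nonnegative by concavity. It is at most $G\,\E|k(x)/m-s(x)|\le G/\sqrt m$. By \eqref{eq:mom}, it is also at most $Gs(x)\le G(36K^2/x)^2$. We use the first bound for $x\le36K^2m^{1/4}$ and the second beyond this point. Each part contributes at most $36GK^2m^{-1/4}$.

(c) We have $0\le u_i\le GC_i/m$, and $|\nabla l_i|\le K|\xi^i|/\sigma$ by \eqref{eq:Phi}. The claim follows from the triangle inequality in $L^2$ and \eqref{eq:mom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We work in the units $L=R=1$. Let $\theta^\circ\in\Theta$ be given by Theorem~\ref{th:rep}, and note that $|\theta^\circ|\le2K$. Projection onto $\Theta$ does not increase the distance to $\theta^\circ$. By Theorem~\ref{th:pg} and Lemma~\ref{lm:err}(c),
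\[
\E|\theta_{k+1}-\theta^\circ|^2\le\E|\theta_k-\theta^\circ|^2-2\eta\,\E\bigl[J^\sigma_m(\theta_k)-J^\sigma_m(\theta^\circ)\bigr]+\eta^2\Gamma^2 .
\]
Summing over $k$ and using convexity, we obtain
\[
\E J^\sigma_m(\bar\theta)-J^\sigma_m(\theta^\circ)\le\frac{2K^2}{\eta N}+\frac{\eta\Gamma^2}2=\frac{2K\Gamma}{\sqrt N}\le\frac{\delta^2}8 .
\]
By the choice of $m$, the bound in Lemma~\ref{lm:err}(b) is at most $\delta^2/8$. Hence
\[
\E J(\hat\pi)\le\E J^\sigma(\bar\theta)\le\E J^\sigma_m(\bar\theta)+\frac{\delta^2}8\le J^\sigma(\theta^\circ)+\frac{\delta^2}4 .
\]
We take $p$th roots and use Lemma~\ref{lm:err}(a) with $G\sigma\sqrt n=\delta/2$. This gives
\[
\bigl(\E J(\hat\pi)\bigr)^{1/p}\le J(\mu_{\theta^\circ})^{1/p}+\delta .
\]
Both forms of \eqref{eq:main} now follow from Theorem~\ref{th:rep}.

Finally, $\Gamma=72G^2K^3n/\delta$. So $m=O(G^4K^8\delta^{-8})$ and $N=O(G^4K^8n^2\delta^{-6})$, which gives the number of episodes.
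\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rel}]
Take $\lambda=1+\epsilon/12$, so that $\log\lambda\ge\epsilon/13$. By (A4), $J_\lambda(\pi)^{1/p}\le\lambda J(\pi)^{1/p}$. Let $J(\pi)$ tend to $J^*$ in \eqref{eq:main}. In both the general and the quadratic case, each of the three remaining terms is at most $\frac{\epsilon}{12}(J^*)^{1/p}$ in the limit. Hence
\[
\E J(\hat\pi)\le(1+\epsilon/3)^pJ^*\le(1+\epsilon)J^* .
\]
The episode counts follow because $G\kappa/\epsilon\le e^D$ in the general case, and $G/\epsilon\le e^D$ in the quadratic case. (When $d=0$ we take $q=1$.)
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We build a cost under which every good policy must correlate with a random polynomial of degree $D$, while each episode reveals few bits about that polynomial.

\emph{Step 1: parameters.} Put
\[
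M=\frac{\kappa}{\alpha\epsilon},\qquad\beta=\frac{\kappa}{6\sqrt\alpha}\ge1,
\]
and let $D$ be the largest even integer with $\beta(1-9\epsilon)^D\ge9\epsilon$. Since $\kappa/\epsilon\ge600$, we have $M^{1/3}\le\beta/(9\epsilon)\le M$. Also, $9\epsilon\le-\log(1-9\epsilon)\le10\epsilon$ and $\epsilon^{-1}\log M\ge700$. It follows that
\begin{equation}\label{eq:D}
21\le\frac{\log M}{33\epsilon}\le\frac{\log M}{30\epsilon}-2\le D\le\frac{\log M}{9\epsilon}\le M^2\le\sqrt d .
\end{equation}
By considering $t\le1-9\epsilon$ and $t\ge1-9\epsilon$ separately, we also obtain
\begin{equation}\label{eq:t}
t-\beta t^D\le1-9\epsilon\qquad\text{for all }t\in[-1,1].
\end{equation}

\emph{Step 2: the instances.} Let $\mathcal X=\{\pm d^{-1/2}\}^d$. For a matrix $\Xi\in\{\pm1\}^{n\times d^D}$, define
\[
f(x)=n^{-1/2}\,\Xi\,x^{\otimes D},\qquad x\in\mathcal X .
\]
Call $\Xi$ \emph{good} if
\begin{equation}\label{eq:good}
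\bigl|\ip{f(x)}{f(y)}-\ip xy^D\bigr|\le\epsilon/\beta\qquad\text{for all }x,y\in\mathcal X .
\end{equation}
Let $\Xi$ be uniformly random. The inner product of a row of $\Xi$ with the unit vector $x^{\otimes D}$ is $1$-sub-Gaussian. So $\ip{f(x)}{f(y)}$ is an average of $n$ independent variables with mean $\ip xy^D$, whose sub-exponential norms are bounded by an absolute constant. By Bernstein's inequality \cite[Sections 2.7 and 2.8]{ver}, a given pair violates \eqref{eq:good} with probability at most $2\exp(-cn\epsilon^2/\beta^2)$, for an absolute $c>0$. Take $n=\lceil c_0d\beta^2/\epsilon^2\rceil$ with a large absolute constant $c_0\ge1$. A union bound over the $4^d$ pairs shows that at least half of all matrices are good. Note that $d\le n=O(d^{3/2})$.

Let $X$ be uniform on $\mathcal X$, and let $U$ be an independent Bernoulli variable with mean $\alpha$. The noise items are the $d$ coordinates of $X$ and $W_0=(U-\alpha)/(1-\alpha)$. Thus $W_0^+=U$. Every decision sees all items. For each good $\Xi$, the cost is
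\begin{equation}\label{eq:cost}
C(w_0,x,a)=w_0^++\max\Bigl\{\frac{|x|}2,\ \frac{|a|}{4\beta},\ \max_{y\in\mathcal X}\bigl(\ip yx-\ip{f(y)}a\bigr)\Bigr\}.
\end{equation}
It is nonnegative, convex and positively homogeneous. By \eqref{eq:good}, $|f(y)|^2\le2$, so the cost is Lipschitz with $L=2$. Take $R=\sqrt{2\alpha}\,\beta=\sqrt2\,\kappa/6$. Then $|W|\le\sqrt2\le R$, and (A2)--(A4) hold. Since $J^*\ge\frac12$, we have $LR\le\kappa J^*$.

\emph{Step 3: a good policy.} The policy $a=U\beta f(X)$ belongs to $\Pi_R$. When $U=0$, its cost is $1$. When $U=1$, \eqref{eq:t} and \eqref{eq:good} show that the maximum in \eqref{eq:cost} is at most $1-8\epsilon$. Therefore
\[
J^*\le1+(1-8\epsilon)g(\alpha)\le1+g(\alpha)-4\epsilon .
\]
Since $J^*\le2$, this implies
\begin{equation}\label{eq:target}
(1+\epsilon)J^*\le1+g(\alpha)-2\epsilon .
\end{equation}

\emph{Step 4: an arbitrary policy.} Given a policy $\pi$, let $\tilde\pi=\pi\ind\{|\pi|\le4\beta\}$. Then
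\[
C(W_0,X,\pi)\ge U+1-\ip{f(X)}{\tilde\pi}.
\]
To see this, use $y=X$ in \eqref{eq:cost} if $|\pi|\le4\beta$, and the term $|a|/(4\beta)$ otherwise.

Let $\gamma_u=\E[C(W_0,X,\pi)\mid U=u]$. By Lemma~\ref{lm:drm}(b),
\[
J(\pi)\ge\rho_g(\gamma_U)\ge\gamma_0+g(\alpha)(\gamma_1-\gamma_0).
\]
The last step is an equality if $\gamma_1\ge\gamma_0$. Otherwise it follows from $\rho_g(\gamma_U)\ge\E\gamma_U$ and $g(\alpha)\ge\alpha$. Define
\[
b_\pi(x)=g(\alpha)\,\E[\tilde\pi\mid X=x,U=1]+(1-g(\alpha))\,\E[\tilde\pi\mid X=x,U=0].
\]
Then $|b_\pi(x)|\le4\beta$, and
\begin{equation}\label{eq:corr}
J(\pi)\ge1+g(\alpha)-Q_\pi(\Xi),\qquad\text{where }Q_\pi(\Xi)=\E_X\ip{f(X)}{b_\pi(X)} .
\end{equation}

For a fixed $\pi$, the function $Q_\pi$ is linear in the entries of $\Xi$. Let $X'$ be an independent copy of $X$. The sum of the squared coefficients of $Q_\pi$ is
\begin{equation}\label{eq:var}
\frac1n\E\bigl[\ip X{X'}^D\ip{b_\pi(X)}{b_\pi(X')}\bigr]\le\frac{16\beta^2}n\,\E\ip X{X'}^D\le\frac{16\beta^2}n\,d^{-D/4}=:v .
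\end{equation}
The first inequality holds because $D$ is even. For the second, $\ip X{X'}$ is an average of $d$ independent signs. So its $D$th moment is at most $(D-1)!!\,d^{-D/2}\le(D/d)^{D/2}$, and $D\le\sqrt d$ by \eqref{eq:D}.

\emph{Step 5: counting.} Consider an algorithm that is $(1+\epsilon)$-optimal for every good $\Xi$ and uses $H\ge1$ episodes. After each episode, tell it which term attains the maximum in \eqref{eq:cost}, breaking ties by a fixed rule. If that term is indexed by $y$, also tell it $y$ and $f(y)$. This answer determines the cost and a subgradient. Each coordinate of $f(y)$ has at most $d^D+1$ possible values. So the number of possible answers is at most $\Lambda=2+2^d(d^D+1)^n$, and $\log(2\Lambda)\le2nD\log d$.

Fix the random seed of the algorithm and the random noise of its training episodes. The output is then a function of the answers. It therefore lies in a set $\mathcal P$ of at most $\Lambda^H$ policies, and $\mathcal P$ does not depend on $\Xi$. The same holds if the algorithm chooses the noise.

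For a uniformly random $\Xi$, each $Q_\pi(\Xi)$ is centered and sub-Gaussian with variance proxy $v$, by \eqref{eq:var}. The maximal inequality for sub-Gaussian variables gives
\[
\E_\Xi\max_{\pi\in\mathcal P}Q_\pi(\Xi)^+\le\sqrt{2v\log(\Lambda^H+1)}\le\sqrt{4vHnD\log d}.
\]
Conditioning on $\Xi$ being good at most doubles this expectation. We now average over the seed and the training noise. By \eqref{eq:target} and \eqref{eq:corr}, the resulting average of $Q_{\hat\pi}(\Xi)$ is at least $2\epsilon$. Hence $\epsilon^2\le4vHnD\log d$, that is,
\[
H\ge\frac{\epsilon^2}{64\beta^2}\cdot\frac{d^{D/4}}{D\log d}.
\]
We have $64\beta^2/\epsilon^2=\frac{16}9\alpha M^2\le\sqrt d$ and $D\log d\le d$. By \eqref{eq:D},
\[
H\ge d^{D/4-3/2}\ge d^{D/6}\ge d^{(\log M)/(200\epsilon)} . \qedhere
\]
\end{proof}

Corollary~\ref{cor:cvar} follows from Corollary~\ref{cor:rel} with $G=1/\alpha$, and from Theorem~\ref{th:lower} with $g(\alpha)=1$.

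\begin{proof}[Proof of Theorem~\ref{th:nonconcave}]
Since $g$ is continuous and not concave, there are $0\le s_0<s_1\le1$ with
\[
\tau=g(s_0)+g(s_1)-2g\Bigl(\frac{s_0+s_1}2\Bigr)\in(0,1].
\]
Put $b=\sqrt{8G/\tau}$ and $r=\tau/(8b)$. The hidden variable $V$ consists of a uniform index $j\in\{1,\dots,n\}$, a uniform sign $\zeta$, and a choice of one of three cases, all independent. Define
\[
Y(a,V)=\begin{cases}2&\text{with probability }s_0,\\ (1+\zeta\sqrt n\,a_j)^+&\text{with probability }s_1-s_0,\\ 0&\text{with probability }1-s_1.\end{cases}
\]
For $x\in\{\pm n^{-1/2}\}^n$, let
\[
\psi_x(a)=\max\{\ip ya:\ |y|\le1,\ \ip yx\le r\},\qquad C_x(a,V)=1+Y(a,V)+b\,\psi_x(a).
\]
The function $\psi_x$ is nonnegative, convex, positively homogeneous and $1$-Lipschitz. Also, $(1+\lambda t)^+\le\lambda(1+t)^+$ for $\lambda\ge1$. So, for large $n$, (A2)--(A4) hold with $R=1$ and $L=2\sqrt n$. Since $J^*\ge1$, the number $2\sqrt n$ is a condition number.

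The action $0$ has DRM $J_0=1+g(s_0)+g(s_1)\le3$. Under the action $x$, the variable $Y$ equals $2$ with probability $(s_0+s_1)/2$, and equals $0$ otherwise. Moreover, $\psi_x(x)=r$. Hence $J^*\le J_0-\tau+br=J_0-7\tau/8$. With $\epsilon_g=\tau/6$, we obtain
\begin{equation}\label{eq:nc1}
(1+\epsilon_g)J^*\le J_0-3\tau/8 .
\end{equation}

Call an action $a$ \emph{informative} if $\ip ax>r|a|$. If $a$ is not informative, then $\psi_x(a)=|a|$. If, in addition, $\sqrt n\,|a_j|\le b|a|$, then $C_x(a,V)\ge C_x(0,V)$. In all cases, $C_x(a,V)\ge C_x(0,V)-1$. The action of a policy is independent of $j$, so Markov's inequality gives $\p(\sqrt n\,|a_j|>b|a|)\le b^{-2}$. By \eqref{eq:lip}, every policy satisfies
\begin{equation}\label{eq:nc2}
J(\pi)\ge J_0-\tau/8-G\,\p(\pi\text{ is informative}).
\end{equation}

Now let $x$ be uniformly random, and consider an algorithm that uses $H$ episodes. Run it on the reference cost $1+Y(a,V)+b|a|$. Its $H$ actions, and one further action drawn from its output, are independent of $x$. By Hoeffding's inequality, each is informative with probability at most $e^{-r^2n/2}$. If none is informative, then the run on $C_x$ with the same randomness produces the same actions. So, on average over $x$, the output on $C_x$ is informative with probability at most $(H+1)e^{-r^2n/2}$. By \eqref{eq:nc1} and \eqref{eq:nc2}, an algorithm that is $(1+\epsilon_g)$-optimal for every $x$ must have
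\[
H+1\ge\frac{\tau}{4G}\,e^{r^2n/2}.
\]
The claim follows with $c_g=r^2/4$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

In convex control with independent observed noise, an LR policy gradient algorithm with low-order features is globally near-optimal for every coherent Lipschitz DRM. Its sample complexity is quasi-polynomial, and the exponent has the optimal order in the accuracy, the condition number and, for CVaR, the risk level. No sub-exponential bound holds for a non-concave distortion.

Our constants are large, and the sharp constant in the exponent is open. Theorem~\ref{th:lower} concerns learning an unknown cost, so it does not exclude faster planning with a known model. In particular, we do not know whether linear-quadratic control under CVaR admits a scheme that is also polynomial in $1/\epsilon$. It would also be useful to treat multiplicative noise, and noise that must be inferred from the states of an unknown system.

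\begin{thebibliography}{99}
\bibitem{aklm} A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{J. Mach. Learn. Res.}, 22(98), 2021.
\bibitem{abhks} N. Agarwal, B. Bullins, E. Hazan, S. M. Kakade and K. Singh. Online control with adversarial disturbances. In \emph{ICML}, 2019.
\bibitem{bk} D. Bampou and D. Kuhn. Scenario-free stochastic programming with polynomial decision rules. In \emph{IEEE CDC}, 2011.
\bibitem{barakat} A. Barakat, S. Chakraborty, P. Yu, P. Tokekar and A. S. Bedi. On the global optimality of policy gradient methods in general utility reinforcement learning. In \emph{NeurIPS}, 2025. arXiv:2410.04108.
\bibitem{bastani} O. Bastani, Y. J. Ma, E. Shen and W. Xu. Regret bounds for risk-sensitive reinforcement learning. In \emph{NeurIPS}, 2022.
\bibitem{bg} N. B\"auerle and A. Glauner. Minimizing spectral risk measures applied to Markov decision processes. \emph{Math. Methods Oper. Res.}, 2021.
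\bibitem{br} J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. \emph{Oper. Res.}, 2024.
\bibitem{birge} J. R. Birge. Aggregation bounds in stochastic linear programming. \emph{Math. Program.}, 31, 1985.
\bibitem{bow} E. Blais, R. O'Donnell and K. Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 80, 2010.
\bibitem{ccgz} S. Cetin, Y. Chen, D. A. Goldberg and Y. Zhang. Online stochastic packing with general correlations. Preprint, 2025.
\bibitem{cl} M. P. Chapman and L. Lessard. Toward a scalable upper bound for a CVaR-LQ problem. \emph{IEEE Control Syst. Lett.}, 6, 2022.
\bibitem{chavez} C. Ch\'avez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.
\bibitem{chen} Y. Chen, X. Zhang, S. Wang and L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159, 2024.
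\bibitem{fazel} M. Fazel, R. Ge, S. M. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.
\bibitem{fs} H. F\"ollmer and A. Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, 4th edition, 2016.
\bibitem{kwg} D. Kuhn, W. Wiesemann and A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. \emph{Math. Program.}, 130, 2011.
\bibitem{lan} G. Lan. Complexity of stochastic dual dynamic programming. \emph{Math. Program.}, 191, 2022.
\bibitem{levy} D. Levy, Y. Carmon, J. C. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. In \emph{NeurIPS}, 2020.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
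\bibitem{pachal} S. Pachal, M. P. Maniyar and L. A. Prashanth. Policy Newton methods for distortion riskmetrics. arXiv:2508.07249, 2025.
\bibitem{sn} A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In \emph{Continuous Optimization}. Springer, 2005.
\bibitem{tamar} A. Tamar, Y. Chow, M. Ghavamzadeh and S. Mannor. Policy gradient for coherent risk measures. In \emph{NeurIPS}, 2015.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{vp} N. Vijayan and L. A. Prashanth. Policy gradient methods for distortion risk measures. arXiv:2107.04422, 2021.
\bibitem{wk} C. Walder and D. Karkhanis. Pass@K policy optimization: solving harder reinforcement learning problems. Preprint, 2025.
\bibitem{zj} J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.
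\end{thebibliography}

\appendix
\section{Quantizing continuous noise}\label{app}

\begin{proof}[Proof of Lemma~\ref{lm:quant}]
Fix $i$ and $t>0$, and let $X$ be $W_i$ clipped to $[-t,t]$. On the $q$ intervals, $X$ has ranges of lengths $\ell_1,\dots,\ell_q$ with $\sum_k\ell_k\le2t$. Approximating $X$ by the midpoint of each range gives a mean squared error of at most $\sum_k\ell_k^2/(4q)\le t^2/q$. Also,
\[
|W_i-X|=(|W_i|-t)^+\le\frac{W_i^2}{4t}.
\]
The conditional expectation is the best approximation in $L^2$ by a function of $Z_i$. Therefore
\[
\bigl\|W_i-\E[W_i\mid Z_i]\bigr\|_2\le\frac t{\sqrt q}+\frac{\|W_i\|_4^2}{4t}.
\]
For $t=\|W_i\|_4\,q^{1/4}/2$, the right side equals $\|W_i\|_4\,q^{-1/4}\le\chi\|W_i\|_2\,q^{-1/4}$. Squaring and summing over $i$ completes the proof.
\end{proof}

\end{document}
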